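# Graph Inequalities and the Number of Facets of a Constrained Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $I_1=\{1,\dots,n_1\}$ and $J_1=\{1,\dots,n_2\}$, and let $Q=Q^{n,r_1}_{n_1,n_2}$ be the convex hull of the 0-1 solutions of

$$\sum_{i=1}^n x_{ij}=1\ \ (1\le j\le n),\qquad \sum_{j=1}^n x_{ij}=1\ \ (1\le i\le n),\qquad \sum_{(i,j)\in I_1\times J_1}x_{ij}=r_1. \tag{1}$$

Assume that solutions exist and meet all four blocks into which $I_1$ and $J_1$ cut the array. Alfakih, Yi and Murty found two classes of nontrivial facets of $Q$, and Wang found a third. Together these classes have $2^{O(n)}$ members.

We construct a class of facets indexed by connected bipartite graphs with suitable labellings of the rows and columns. Wang's class arises from the path on five vertices. If $\mu=\min\{n_1,n-n_1,n_2,n-n_2\}\ge4$, the construction gives at least $2^{(\mu-2)(\mu-4)/4}$ explicit facets. We also prove that $Q$ has at most $4^{n^2}n^{\mu}$ facets in all. Hence, for fixed $\varepsilon>0$ and $\mu\ge\varepsilon n$, the number of facets of $Q$ is $2^{\Theta(n^2)}$.

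## Chapter 1. Introduction

The assignment polytope of order $n\ge3$ has $n^2$ facets. Much less is known once the edges of the bipartite graph are coloured red and blue and a matching must contain a prescribed number of red edges. Alfakih, Yi and Murty [1] reduced this *exact matching* problem to linear optimization over $Q$, and gave two classes of facet-inducing inequalities for $Q$. Wang [14, Theorem 5.0.3] added a third class and observed that the description remains incomplete.

Put $I_2=\{n_1+1,\dots,n\}$ and $J_2=\{n_2+1,\dots,n\}$. The array has four blocks:

$$B_1=I_1\times J_1,\qquad B_2=I_1\times J_2,\qquad B_3=I_2\times J_2,\qquad B_4=I_2\times J_1.$$

A 0-1 solution of (1) has $r_k$ ones in $B_k$, where $r_2=n_1-r_1$, $r_4=n_2-r_1$ and $r_3=n-r_1-r_2-r_4$. **We assume throughout that all $r_k\ge1$**, and write

$$\mu=\min\{n_1,\ n-n_1,\ n_2,\ n-n_2\}.$$

The three known classes give $2^{O(n)}$ facets. The best upper bound we know of is $2^{O(n^2\log n)}$, which follows from the factorial bound for arbitrary 0-1 polytopes [5]. The logarithm cannot be removed for arbitrary 0-1 polytopes of this dimension [2, 4]. We improve both bounds for $Q$.

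1. We attach a *graph inequality* to a connected bipartite graph and a labelling of the rows and columns. Under an explicit condition on the labelling, it is valid and facet-inducing (Lemma 4.1 and Theorem 4.2). Wang's theorem is a special case (Corollary 4.4). For $r_2,r_4\ge2$ we obtain at least $(2^{r_2}-1)^{r_4-2}$ distinct facets (Corollary 4.5).

2. The polytope $Q$ has at most $4^{n^2}n^\mu$ facets. The same number bounds the sum of the $\ell_1$-norms of suitable integral normals of all the facets (Theorem 5.1).

For $\mu\ge\varepsilon n$, these results determine the number of facets up to a constant factor in the exponent (Corollary 5.4). The upper bound $2^{O(n^2)}$ extends to every red-blue bipartite graph with $n$ vertices on each side (Corollary 5.5).

### 1.1. Related Problems and Methods

Jia, Svensson and Yuan [10] proved that exact bipartite matching polytopes can have extension complexity $2^{\Omega(n)}$. Their proof uses covering inequalities defined by vertex labels, which are valid for matchings with an odd number of red edges. Nägele, Nöbel and Zenklusen [12] showed that the polytope of this parity problem can have exponentially many facets that require coefficients of size $\Omega(n)$.

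Our facet proof uses the lifting scheme of [1], as does [14]. The upper bound starts from the determinantal encoding of exact matchings [11]. Its main step is that solutions of logarithmic gradient equations escape to infinity over the facet hyperplanes. Sattelberger and van der Veer [13, Theorem 3.7 and Proposition 3.13] describe this phenomenon for schön very affine varieties. We prove the version we need without any nondegeneracy hypothesis. Degree bounds for the set over which solutions escape go back to Jelonek [9], and the use of Bézout's theorem for gradients goes back to Baur and Strassen [3]. The additional ingredient here is that the symmetries of the determinant express almost all of the gradient through quadratic equations.

## Chapter 2. Preliminaries

### 2.1. Polyhedral Theory

An *assignment* is a set of cells containing one cell of each row and each column. It is *feasible* if it has $r_1$ cells in $B_1$. For an array $w$ and a set $M$ of cells, $w(M)$ denotes the sum of $w$ over $M$. Call $w$ *trivial* if it is a linear combination of the indicator arrays of the rows, the columns and $B_1$. Trivial arrays define constant functions on $Q$.

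For an inequality $a\cdot x\ge1$, a feasible assignment $M$ is *tight* if $a(M)=1$. Consider the following properties.

- **(P1)** Some feasible assignment is not tight.
- **(P2)** Every cell belongs to a tight assignment.
- **(P3)** If $w(M)$ is the same for all tight $M$, then $w$ is a multiple of $a$ plus a trivial array.

A valid inequality with these properties induces a facet. Indeed, its face is proper by (P1), nonempty by (P2), and of codimension at most one by (P3).

The *Newton polytope* of a polynomial $\sum_m c_mx^m$ is the convex hull of the exponent vectors $m$ with $c_m\ne0$.

### 2.2. Graph Theory

The set of neighbours of a vertex $y$ in a graph $\Gamma$ is written $\Gamma(y)$. Following [7], an edge $uv$ of a bipartite graph is *bisimplicial* if every vertex of $\Gamma(u)$ is adjacent to every vertex of $\Gamma(v)$. An edge with an end of degree one is bisimplicial.

### 2.3. Algebraic Geometry

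We use two standard results.

**Theorem 2.1** (Chevalley's theorem and generic smoothness; [8, Exercise II.3.19 and Corollary III.10.7]). *Let $\phi$ be a regular map from a nonempty Zariski open subset of $\mathbb C^d$ to a complex affine space $H$, with Zariski dense image. Then there is a dense Zariski open set $H^\circ\subseteq H$, each point of which has a preimage at which the differential of $\phi$ has rank $\dim H$.*

**Theorem 2.2** (Bézout's inequality; [6, Example 12.3.1]). *A system of $k$ polynomial equations in $k$ complex unknowns, of degrees at most $d_1,\dots,d_k$ with all $d_i\ge1$, has at most $d_1\cdots d_k$ isolated solutions. The solution set may also have components of positive dimension.*

## Chapter 3. Known Facets of $Q^{n,r_1}_{n_1,n_2}$

The polytope $Q$ has dimension $n^2-2n$ [1]. Its definition is symmetric under transposition and under exchanging $I_1$ with $I_2$ or $J_1$ with $J_2$, with the $r_k$ permuted accordingly. All classes of inequalities are understood up to these symmetries.

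### 3.1. The First and Second Classes

Take $(p,q)\in B_1$ and nonempty proper subsets $K_R\subset I_2$ and $K_C\subset J_2$ with $|K_R|+|K_C|=r_3+1$. The first class of [1] consists of the inequalities

$$x_{pq}+x(\{p\}\times K_C)+x(K_R\times\{q\})-x\big((I_2\setminus K_R)\times(J_2\setminus K_C)\big)\le1. \tag{2}$$

The second class involves one more cell, one more set of rows and one more set of columns. We will not need its formula.

### 3.2. The Third Class

Let $r_2\ge2$ and $r_4\ge3$. Wang's inequalities have right-hand side $1$ and the coefficients below, where blank entries are zero. The first three row groups partition $I_1$ and the other four partition $I_2$. The first four column groups partition $J_1$ and the other three partition $J_2$. Lower-case letters denote single rows or columns, and all groups are nonempty.

| | $q$ | $\bar K_C$ | $\bar{\bar K}_C$ | $A_C$ | $B_C$ | $\tilde K_C$ | $\tilde{\tilde K}_C$ |
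|---|---|---|---|---|---|---|---|
| $p$ | $1$ | | | | $1$ | | |
| $\tilde K_R$ | | | $-1$ | | | | $-1$ |
| $A_R$ | | $-1$ | | | | $-1$ | |
| $l$ | $1$ | | | | | | |
| $m'$ | | | $-1$ | | | $-1$ | |
| $m$ | | $-1$ | | | | | $-1$ |
| $B_R$ | | $-1$ | $-1$ | | | $-1$ | $-1$ |

The sizes must satisfy

$$|\tilde K_C|+|\tilde{\tilde K}_C|=r_2,\qquad |\bar K_C|+|\bar{\bar K}_C|=r_1+1,\qquad |\tilde K_R|=|\tilde K_C|+|\bar K_C|-1. \tag{3}$$

Consequently,

$$|A_R|=|\tilde{\tilde K}_C|+|\bar{\bar K}_C|-1,\quad |A_C|=r_4-2,\quad |B_C|=r_3,\quad |B_R|=r_3+r_4-3. \tag{4}$$

A member of any of the three classes is specified by a bounded number of sets of rows and columns. This is why the classes have only $2^{O(n)}$ members.

## Chapter 4. Graph Inequalities for $Q^{n,r_1}_{n_1,n_2}$

Let $\Gamma$ be a connected bipartite graph with nonempty sides $U$ and $V$. Introduce two new symbols $u_0,v_0$ with $\Gamma(u_0)=\Gamma(v_0)=\emptyset$, and put $U^+=U\cup\{u_0\}$ and $V^+=V\cup\{v_0\}$.

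A *labelling* gives each row of $I_1$ and each column of $J_2$ a label in $V^+$. It gives each row of $I_2$ and each column of $J_1$ a label in $U^+$. The *type* of a cell is the pair (row label, column label). A cell is *free* if it satisfies the following condition, and *charged* otherwise.

| Block | Type | Condition for being free |
|---|---|---|
| $B_1$ | $(v,u)$ | $uv$ is an edge |
| $B_2$ | $(v,v')$ | $\Gamma(v)\supseteq\Gamma(v')$ |
| $B_3$ | $(u,v)$ | $uv$ is not an edge |
| $B_4$ | $(u,u')$ | $\Gamma(u)\subseteq\Gamma(u')$ |

The *graph inequality* is

$$\sum_{(i,j)\ \mathrm{charged}}x_{ij}\ \ge\ 1. \tag{5}$$

A *frame* is an assignment $M_0$ of free cells that has $r_1-1$ cells in $B_1$ and contains a cell of type $(y,y)$ for every $y\in U^+\cup V^+$. The frame is *regular* if the following hold.

- **(a)** Each of its cells in $B_2\cup B_4$ has equal row and column labels.
- **(b)** Each of its cells in $B_1$ has a type $(v,u)$ with $uv$ bisimplicial and $\Gamma(u)\ne V$.
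- **(c)** Each of its cells in $B_3$ has a type $(z,v_0)$ with $\Gamma(z)=V$.

For example, let $r_1=r_3=1$, $r_2=|V|$ and $r_4=|U|$, and use each label on one row and one column. The cells of types $(y,y)$ then form a regular frame. So every connected bipartite graph with an edge occurs.

**Lemma 4.1.** *If the labelling has a regular frame, then (5) is valid for $Q$.*

**Proof:** Let $M_0$ be a regular frame, and suppose that some feasible assignment $M$ has only free cells. Put

$$Z=\{v_0\}\cup\{u\in U:\Gamma(u)=V\}.$$

A free cell with row label in $Z$ has column label in $Z$ and lies outside $B_1$. By (a)–(c), a cell of $M_0$ has row label in $Z$ exactly when it has column label in $Z$. Hence equally many rows and columns have labels in $Z$, and $M$ also matches these rows to these columns. Delete them.

In the remaining array, $M_0$ has $r_1-1$ cells in $B_1$ and none in $B_3$, while $M$ has $r_1$ cells in $B_1$. The number of cells in $B_1$ minus the number in $B_3$ is the same for all assignments of this array. Thus $M$ has exactly one remaining cell $(i,j)$ in $B_3$. Let its type be $(u^*,v^*)$. Since the cell is free, $u^*\notin\Gamma(v^*)$.

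Call a label *good* if it is some $u\in\Gamma(v^*)$, or some $v\in V^+$ with $\Gamma(v)\subseteq\Gamma(v^*)$. Start at column $j$, whose label is good. Follow the alternating cycle, moving from columns to rows by $M_0$ and from rows to columns by $M$, until row $i$ is reached. No step uses a cell of $B_3$. Every step from a good label leads to a good label:

- A step of $M_0$ in $B_2\cup B_4$ keeps the label, by (a).
- A step of $M_0$ in $B_1$ goes from $u$ to $v$ with $uv$ bisimplicial. Since $v^*\in\Gamma(u)$, we get $\Gamma(v)\subseteq\Gamma(v^*)$.
- A step of $M$ in $B_1$ goes from $v$ to some $u\in\Gamma(v)\subseteq\Gamma(v^*)$.
- A step of $M$ in $B_2$ goes from $v$ to $v'$ with $\Gamma(v')\subseteq\Gamma(v)\subseteq\Gamma(v^*)$.
- A step of $M$ in $B_4$ goes from $u$ to $u'$ with $v^*\in\Gamma(u)\subseteq\Gamma(u')$.

Therefore $u^*$ is good, a contradiction. ∎

**Theorem 4.2.** *Let $\Gamma$ be a connected bipartite graph with at least one edge, and suppose that the labelling has a frame. If (5) is valid for $Q$, and in particular if the frame is regular, then (5) induces a facet of $Q$.*

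The proof enlarges the array one frame cell at a time. Fix one cell of type $(y,y)$ in $M_0$ for each label $y$, and call the set of these cells the *core*. A set $M'\subseteq M_0$ containing the core spans a square subarray. Call an assignment of this subarray feasible if it has one more cell in $B_1$ than $M'$ has. Properties (P1)–(P3) then make sense for the restriction of (5) to the subarray. The next lemma is the lifting step of [1] in the form we need.

**Lemma 4.3.** *If (P1)–(P3) hold for the subarray spanned by $M'$, then they hold after a cell $(i^*,j^*)\in M_0\setminus M'$ is added to $M'$.*

**Proof:** Let $i_0$ and $j_0$ be the core row and column with the same labels as $i^*$ and $j^*$. Adding the free cell $(i^*,j^*)$ to a feasible assignment $M$ of the old array gives a feasible assignment $M^*$ with the same number of charged cells. Exchanging rows $i_0,i^*$, or columns $j_0,j^*$, preserves feasibility and tightness. This gives (P1) and (P2) for the new array.

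Suppose $w$ is constant on the tight assignments of the new array. Considering the assignments $M^*$ and using (P3) for the old array, we can subtract a trivial array and a multiple of the coefficient array of (5) so that $w$ vanishes on all old cells. By subtracting multiples of the new row and column, we can also arrange that $w_{i^*j_0}=w_{i_0j^*}=0$. Let $\beta$ be the common value on tight assignments.

For an old column $j$, choose a tight $M$ containing $(i_0,j)$. Exchanging rows $i_0$ and $i^*$ in $M^*$ shows that $w_{i^*j}=\beta$. The choice $j=j_0$ gives $\beta=0$. In the same way $w_{ij^*}=0$ for every old row $i$. Finally, $M^*$ itself gives $w_{i^*j^*}=0$. Thus $w=0$, which proves (P3). ∎

**Proof of Theorem 4.2:** By Lemma 4.3 it suffices to prove (P1)–(P3) for the core array. Identify its rows and columns with their labels.

Write $[y_1,\dots,y_k]$ for the assignment consisting of $(y_1,y_2),\dots,(y_k,y_1)$ and the cells $(y,y)$ for all other labels $y$. If $k\le3$ and both $U^+$ and $V^+$ are represented, this assignment has exactly one cell in $B_1$ and so is feasible.

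Row $u_0$, column $v_0$ and the diagonal are entirely free. Hence the following assignments are tight. Here $u,u'\in U^+$ and $v,v'\in V^+$, and the labels within a bracket are distinct.

| | Assignment | Condition | Charged cell |
|---|---|---|---|
| T1 | $[u,v]$ | none | exactly one of $(u,v)$, $(v,u)$ |
| T2 | $[u,u',v_0]$ | $(u,u')$ free | $(v_0,u)$ |
| T3 | $[u,u',v]$ | $v\in\Gamma(u)\setminus\Gamma(u')$ | $(u,u')$ |
| T4 | $[v,v',u_0]$ | $(v,v')$ free | $(v',u_0)$ |
| T5 | $[v,v',u]$ | $u\in\Gamma(v')\setminus\Gamma(v)$ | $(v,v')$ |
| T6 | $[u_0,u,v]$ | $uv$ not an edge | $(v,u_0)$ |

Families T1–T5 cover every off-diagonal cell. Family T1 also covers the diagonal, since $|U^+|,|V^+|\ge2$. This proves (P2). For an edge $uv$, the assignment $[u_0,u,v]$ has two charged cells, which proves (P1).

For (P3), let $w$ be constant on tight assignments. Subtract multiples of columns and rows so that $w$ vanishes on row $u_0$ and on the diagonal. Let $\beta$ be the common value. T1 gives $w_{vu_0}=\beta$ for all $v\in V^+$. Together with T6 and the normalization, this shows that $w_{uv}=0$ whenever $uv$ is not an edge.

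Now let $uv$ be an edge. The assignments $[u,u_0,v]$ from T3 and $[v_0,v,u]$ from T5 give

$$w_{vu}=\beta-w_{uu_0}=\beta-w_{v_0v}.$$

So $w_{vu}$ takes the same value on any two edges with a common end. Since $\Gamma$ is connected, it takes a single value on all edges. Subtract this multiple of the indicator of $B_1$, and again call the common value $\beta$.

Now $w$ vanishes on the diagonal and on all free cells of $B_1\cup B_3$. By T1 it equals $\beta$ on the charged cells of these two blocks. By T2 and T4 it vanishes on the free cells of $B_2\cup B_4$, and by T3 and T5 it equals $\beta$ on their charged cells. Hence $w$ is $\beta$ times the coefficient array of (5). ∎

To compare (5) with the known classes, suppose that $p$ is the only row labelled $v_0$ and $q$ is the only column labelled $u_0$. Let $K_C$ be the set of columns labelled $v_0$, and $K_R$ the set of rows labelled $u_0$. Let $E$ be the set of charged cells outside row $p$ and column $q$. By the equations for row $p$ and column $q$, inequality (5) is equivalent to

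$$x_{pq}+x(\{p\}\times K_C)+x(K_R\times\{q\})-x(E)\le1. \tag{6}$$

**Corollary 4.4.** *Every inequality of Wang's class is equivalent to a graph inequality with a regular frame, where $\Gamma$ is the path on five vertices.*

**Proof:** Take the path $u_1,v_1,z,v_2,u_2$, with $U=\{u_1,z,u_2\}$. In the order of the table in Section 3.2, label the row groups

$$v_0,\ v_1,\ v_2,\ u_0,\ u_1,\ u_2,\ z$$

and the column groups

$$u_0,\ u_1,\ u_2,\ z,\ v_0,\ v_1,\ v_2.$$

Then (6) has exactly the coefficients of that table. By (3) and (4), there is an assignment consisting of:

- one cell of each type $(u_0,u_0)$, $(v_0,v_0)$, $(u_1,u_1)$, $(u_2,u_2)$;
- $|\tilde K_C|$ cells of type $(v_1,v_1)$ and $|\tilde{\tilde K}_C|$ of type $(v_2,v_2)$;
- $|\bar K_C|-1$ cells of type $(v_1,u_1)$ and $|\bar{\bar K}_C|-1$ of type $(v_2,u_2)$;
- $r_4-2$ cells of type $(z,z)$ and $r_3-1$ of type $(z,v_0)$.

It has $r_1-1$ cells in $B_1$ and is a frame. It is regular because $u_1$ and $u_2$ have degree one and $\Gamma(z)=V=\{v_1,v_2\}$. ∎

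Similarly, (2) is the inequality (6) for a single edge $uv$. Larger graphs give many new facets.

**Corollary 4.5.** *If $r_2,r_4\ge2$, then graph inequalities induce at least $(2^{r_2}-1)^{r_4-2}$ distinct facets of $Q$.*

**Proof:** Take $|V|=r_2$ and $|U|=r_4$. Fix distinct $z,u_1\in U$ and a vertex $v_1\in V$. Set $\Gamma(z)=V$ and $\Gamma(u_1)=\{v_1\}$, and give each other vertex of $U$ an arbitrary nonempty neighbourhood. This produces $(2^{r_2}-1)^{r_4-2}$ connected graphs.

Fix an assignment $M_0$ with $r_1-1,\ r_2+1,\ r_3-1,\ r_4+1$ cells in $B_1,\dots,B_4$. Label the rows and columns so that:

- its cells in $B_2\cup B_4$ have the types $(y,y)$, one for each label;
- its cells in $B_1$ have type $(v_1,u_1)$;
- its cells in $B_3$ have type $(z,v_0)$.

Then $M_0$ is a regular frame for each of our graphs, so each graph gives a facet.

For $u\in U$ and $v\in V$, replace the core of $M_0$ by $[u_0,u,v]$. The resulting feasible assignment does not depend on $\Gamma$, and it is tight exactly when $uv$ is not an edge. Thus the facet determines the graph. ∎

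## Chapter 5. The Number of Facets of $Q^{n,r_1}_{n_1,n_2}$

We now bound the number of all facets, without describing them.

**Theorem 5.1.** *The facets $F$ of $Q$ can be induced by inequalities $a^F\cdot x\le b^F$ with nonzero integral vectors $a^F$ such that*

$$\sum_F\|a^F\|_1\le4^{n^2}n^{\mu}.$$

*In particular, $Q$ has at most $4^{n^2}n^\mu$ facets.*

The proof rests on two lemmas about Newton polytopes. Let $g=\sum_m c_mx^m$ be a nonzero complex polynomial in $d$ variables, with Newton polytope $P$. For a nonempty face $G$ of $P$, including $P$ itself, define

$$g_G(x)=\sum_{m\in G}c_mx^m,\qquad \phi_G(x)=\frac{1}{g_G(x)}\sum_{m\in G}c_mx^m\,m.$$

The map $\phi_G$ is defined on $\Omega_G=\{x\in(\mathbb C^*)^d:g_G(x)\ne0\}$. Its values lie in the complex affine hull $H_G$ of $G$. The $e$th coordinate of $\phi_P$ is $x_e\,\partial_eg/g$. For $a\in\mathbb Z^d$, we write $t^{-a}x$ for the point with coordinates $t^{-a_e}x_e$.

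**Lemma 5.2.** *The image of $\phi_G$ is Zariski dense in $H_G$.*

**Proof:** We use induction on $\dim G$. The claim is clear for a vertex. Otherwise let $Y$ be the Zariski closure of the image. It is irreducible because $\Omega_G$ is.

Let $G'$ be a facet of $G$, and choose $a\in\mathbb Z^d$ whose maximum over $G$ is attained exactly on $G'$. For $x\in\Omega_{G'}$ and small $t\ne0$, the point $t^{-a}x$ lies in $\Omega_G$, and

$$\lim_{t\to0}\phi_G(t^{-a}x)=\phi_{G'}(x).$$

By induction, $Y\supseteq H_{G'}$. Since $G$ has at least two facets, $Y$ contains two distinct hyperplanes of $H_G$. Being irreducible, it equals $H_G$. ∎

Call a linear map $L:\mathbb C^N\to\mathbb C^N$ an *infinitesimal symmetry* of a polynomial $f$ if, for some constant $\chi$,

$$\nabla f(x)\cdot Lx=\chi f(x)\qquad\text{for all }x.$$

Here the dot product is bilinear.

**Lemma 5.3.** *Let $f\in\mathbb C[x_1,\dots,x_N]$ have degree at most $n$ and a Newton polytope of dimension $d\ge1$. Suppose that $f$ has infinitesimal symmetries $L_1,\dots,L_{N-c}$ whose values at some point $x^0$ are linearly independent. Then the facets of the Newton polytope are induced by inequalities with nonzero integral normals $a^F$ satisfying*

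$$\sum_F\|a^F\|_1\le 2d\cdot2^{N+d-c}(n+1)^c.$$

**Proof:** We construct a polynomial system to which each facet contributes isolated solutions.

*Step 1: Reduction to full dimension.* Renumber the variables so that projection to the first $d$ coordinates is injective on the affine hull of the Newton polytope. Perturb $x^0$ so that all its coordinates are nonzero. For $x\in\mathbb C^d$, put

$$\hat x=(x_1,\dots,x_d,x^0_{d+1},\dots,x^0_N),\qquad g(x)=f(\hat x).$$

No two monomials merge under this substitution. So the Newton polytope $P$ of $g$ is a full-dimensional isomorphic projection of that of $f$. Write its facets as $a^F\cdot m\le b^F$ with $a^F\in\mathbb Z^d$ primitive. Padded with zeros, these vectors will be the required normals.

Choose a set $C$ of $c$ indices whose unit vectors complete $L_1x^0,\dots,L_{N-c}x^0$ to a basis. Let $\Delta(x)$ be the determinant of these unit vectors together with $L_1\hat x,\dots,L_{N-c}\hat x$. It is a nonzero polynomial in $x$.

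*Step 2: A line crossing all facet hyperplanes.* For each facet $F$ of $P$, Lemma 5.2 and Theorem 2.1 give a dense Zariski open set $H_F^\circ\subseteq H_F$. Choose $\delta\in\mathbb C^d$ with $a^F\cdot\delta\ne0$ for all $F$. For $\alpha\in\mathbb C^d$, the line $\alpha+s\delta$ meets $H_F$ at the parameter

$$s_F=\frac{b^F-a^F\cdot\alpha}{a^F\cdot\delta}.$$

The $s_F$ are distinct affine functions of $\alpha$, and each map $\alpha\mapsto\alpha+s_F\delta$ is onto $H_F$. We can therefore choose $\alpha$ so that the numbers $s_F$ are distinct and $\alpha+s_F\delta\in H_F^\circ$ for every $F$.

*Step 3: A branch for each facet.* We study the solutions of

$$\phi_P(x)=\alpha+s\delta. \tag{7}$$

Fix $F$ and write $a=a^F$, $b=b^F$. Complete $a$ to a basis $a,w^1,\dots,w^{d-1}$ of $\mathbb Z^d$. The formulas

$$x=t^{-a}\xi(z),\qquad \xi_e(z)=\prod_{h=1}^{d-1}z_h^{\,w^h_e}$$

define a biholomorphic change of coordinates on $(\mathbb C^*)^d$. In these coordinates,

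$$\phi_P=\frac{\sum_m c_m\,t^{\,b-a\cdot m}\,\xi(z)^m\,m}{\sum_m c_m\,t^{\,b-a\cdot m}\,\xi(z)^m}.$$

All exponents of $t$ are nonnegative integers. Hence $\phi_P$ extends holomorphically across $t=0$ wherever $\xi(z)\in\Omega_F$, with value $\phi_F(\xi(z))$ there.

The map $\phi_F$ does not depend on $t$. By Step 2 there is thus a point $z_F$ with $\phi_F(\xi(z_F))=\alpha+s_F\delta$, at which the derivatives with respect to $z$ span the direction space of $H_F$. The vector $\delta$ lies outside that space. So the Jacobian of (7) with respect to $(z,s)$ is invertible at $(t,z,s)=(0,z_F,s_F)$.

The implicit function theorem gives a holomorphic branch of solutions $(z(t),s(t))$ through this point. Along it,

$$x_e=t^{-a^F_e}h_e(t),\qquad h_e(0)\ne0,\qquad s(0)=s_F, \tag{8}$$

with each $h_e$ holomorphic near $0$.

*Step 4: Many nondegenerate solutions.* Fix $k\le d$ and $\sigma\in\{1,-1\}$, and put

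$$\nu=\sum_F\max\{\sigma a^F_k,\,0\}.$$

Suppose $\sigma a_k^F>0$. By (8), the function $x_k^{-\sigma}$ has a zero of order $\sigma a_k^F$ at $t=0$. For every sufficiently small $\tau\neq0$, the equation $x_k^{-\sigma}=\tau$ therefore has $\sigma a^F_k$ simple nonzero roots $t$ near $0$.

Use the same small $\tau$ for all these facets. Different facets give different points $(x,s)$, because the $s_F$ are distinct. We obtain $\nu$ distinct preimages of $(\alpha,\tau^{-\sigma})$ under

$$\Psi:\Omega_P\times\mathbb C\to\mathbb C^{d+1},\qquad \Psi(x,s)=\big(\phi_P(x)-s\delta,\ x_k\big).$$

The differential of $\Psi$ is invertible at each of them. Indeed, the kernel of its first $d$ components is the tangent line to the branch, and $x_k$ has nonzero derivative along that line.

Thus $\Psi$ has $\nu$ local inverses, with disjoint images, on a common neighbourhood of $(\alpha,\tau^{-\sigma})$. Each is a homeomorphism onto an open set, and the zero set of $\Delta$ is closed and nowhere dense. Hence some nearby value $(\alpha',\rho)$ has $\nu$ isolated preimages at which $\Delta\ne0$.

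*Step 5: Bézout's inequality.* Let $\chi_h$ be the constant belonging to $L_h$. Consider the following $N+d+1$ equations in $(x,y,s)\in\mathbb C^d\times\mathbb C^N\times\mathbb C$:

$$\begin{aligned}
y\cdot L_h\hat x&=\chi_h &&(1\le h\le N-c),\\
f(\hat x)\,y_l&=(\partial_lf)(\hat x) &&(l\in C),\\
x_ey_e&=\alpha'_e+s\delta_e &&(1\le e\le d),\\
x_k&=\rho .
\end{aligned}$$

Where $g(x)\Delta(x)\ne0$, the first two lines form a nonsingular linear system for $y$, whose solution is $y=(\nabla f)(\hat x)/f(\hat x)$. The last two lines then say that $\Psi(x,s)=(\alpha',\rho)$. So the $\nu$ points of Step 4 give $\nu$ isolated solutions.

The four lines have degrees at most $2$, $n+1$, $2$ and $1$. Theorem 2.2 yields

$$\nu\le2^{N-c}\,(n+1)^c\,2^d.$$

Summing over the $2d$ choices of $(k,\sigma)$ proves the lemma. ∎

**Proof of Theorem 5.1:** Let $X=(x_{ij})$ be a matrix of variables, and obtain $X(\lambda)$ by multiplying its entries in $B_1$ by $\lambda$. Let $f(X)$ be the coefficient of $\lambda^{r_1}$ in $\det X(\lambda)$. Its monomials correspond to the feasible assignments and have coefficients $\pm1$. Hence $f$ has degree $n$ and Newton polytope $Q$.

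Let $S$ be the diagonal matrix with entries $1$ on $I_1$ and $-1$ on $I_2$. Define $S'$ in the same way from $J_1$ and $J_2$. If $R$ commutes with $S$ and $R'$ commutes with $S'$, then both are block diagonal, and $(RXR')(\lambda)=RX(\lambda)R'$. Therefore

$$f(RXR')=\det R\,\det R'\,f(X).$$

Differentiating at the identity shows that $X\mapsto RX+XR'$ is an infinitesimal symmetry for all such $R,R'$.

We claim that, at a suitable invertible $X^0$, the values of these symmetries form a subspace of codimension at most $\mu$. Put $T=X^0S'(X^0)^{-1}$. Right multiplication by $(X^0)^{-1}$ turns the subspace into the sum of the commutants of $S$ and $T$. Under the nondegenerate form $\operatorname{tr}(WW')$, the orthogonal complement of the commutant of an involution consists of the matrices that anticommute with it. So the codimension equals

$$\dim\{W:\ WS=-SW,\ WT=-TW\}. \tag{9}$$

By choosing $X^0$, we may take for $T$ any involution whose eigenvalue $1$ has multiplicity $n_2$. Choose $\mu$ disjoint pairs of indices, each with one index in $I_1$ and one in $I_2$. They give $\mu$ coordinate planes. On the $h$th plane we have, and set,

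$$S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad T=\begin{pmatrix}\cos\theta_h&\sin\theta_h\\ \sin\theta_h&-\cos\theta_h\end{pmatrix},$$

where the angles $\theta_h\in(0,\pi)$ are distinct. On the span $E_0$ of the remaining coordinates, let $T$ be diagonal with $n_2-\mu$ entries $1$ and $n-n_2-\mu$ entries $-1$. By the definition of $\mu$, at least one of $S,T$ acts as a nonzero scalar on $E_0$.

A matrix $W$ in (9) commutes with $ST$. The eigenvalues of $ST$ are $e^{\pm i\theta_h}$ on the $h$th plane and lie in $\{1,-1\}$ on $E_0$. Hence $W$ preserves each plane and $E_0$. It vanishes on $E_0$, where it anticommutes with a nonzero scalar. On each plane it commutes with the rotation $ST$ and anticommutes with $S$, so it is a multiple of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Thus (9) is at most $\mu$, as claimed.

Apply Lemma 5.3 with $N=n^2$, $c=\mu$ and $d=n^2-2n$. Since $2d\le4^n$, it gives

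$$\sum_F\|a^F\|_1\le 2d\cdot2^{2n^2-2n}\Big(\frac{n+1}2\Big)^{\mu}\le4^{n^2}n^\mu.\qquad∎$$

**Corollary 5.4.** *If $\mu\ge4$, the number $\Phi$ of facets of $Q$ satisfies*

$$\frac{(\mu-2)(\mu-4)}4\ \le\ \log_2\Phi\ \le\ 2n^2+\mu\log_2n.$$

*In particular, for fixed $\varepsilon>0$ and $\mu\ge\varepsilon n$, we have $\Phi=2^{\Theta(n^2)}$ as $n\to\infty$.*

**Proof:** The upper bound is Theorem 5.1. Each of $r_1+r_2$, $r_2+r_3$, $r_3+r_4$ and $r_4+r_1$ is at least $\mu$. Hence either $r_2,r_4\ge\mu/2$ or $r_1,r_3\ge\mu/2$. Exchanging $J_1$ and $J_2$ turns the second case into the first. Corollary 4.5 then gives $\log_2\Phi\ge(r_2-1)(r_4-2)\ge(\mu-2)(\mu-4)/4$. ∎

**Corollary 5.5.** *Let a bipartite graph with $n$ vertices on each side have its edges coloured red and blue. For every $r$, the convex hull of its perfect matchings with exactly $r$ red edges has at most $4n^{n+2}\,16^{n^2}$ facets. A pair of vertices may be joined by one edge of each colour.*

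**Proof:** Let $A$ and $B$ be $n\times n$ matrices of independent variables, and let $f$ be the coefficient of $\lambda^r$ in $\det(A+\lambda B)$. The polytope in question is the face of the Newton polytope of $f$ on which the coordinates of absent edges vanish. A face has no more facets than the whole polytope. So it suffices to treat this Newton polytope, and we may assume that it has positive dimension.

For all matrices $R,R'$, the map $(A,B)\mapsto(RA+AR',\,RB+BR')$ is an infinitesimal symmetry of $f$. Evaluate it where $A$ is the identity and $B$ is diagonal with distinct entries $b_1,\dots,b_n$. The two entries in position $(i,j)$ are

$$R_{ij}+R'_{ij}\qquad\text{and}\qquad b_jR_{ij}+b_iR'_{ij}.$$

This pair is arbitrary when $i\ne j$ and ranges over a line when $i=j$. Lemma 5.3 therefore applies with $N=2n^2$, $c=n$ and $d\le2n^2$, and gives the stated bound. ∎

## Chapter 6. Conclusion

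Wang's inequalities belong to a class of facets of $Q^{n,r_1}_{n_1,n_2}$ indexed by connected bipartite graphs. When $I_1,I_2,J_1,J_2$ all have size at least $\varepsilon n$, this class has $2^{\Omega(n^2)}$ members, while the whole polytope has only $2^{O(n^2)}$ facets. In this range, any further class can improve only the constant in the exponent.

That constant remains open. For even $n$, with $r_1=r_3=1$ and $r_2=r_4=n/2-1$, Corollary 4.5 and Theorem 5.1 give

$$\tfrac14n^2-O(n)\ \le\ \log_2\Phi\ \le\ 2n^2+O(n\log n).$$

Our bounds do not determine the order of $\log\Phi$ when $\mu=o(n)$, and we do not claim that graph inequalities describe $Q$ completely.
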